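\documentclass[a4paper,10pt,DIV=12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Second Order TV-type Restoration
of Dense Combined Cyclic and Vector Space Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

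\begin{abstract}\noindent\textbf{Abstract.}
Bergmann and Weinmann proposed a cyclic proximal point algorithm for second
order TV-type denoising and inpainting of $(\mathbb S^1)^m\times\R^n$-valued
images. Their main theorem asserts convergence to a global minimizer if the
cyclic data are dense, the parameters and step sizes are small, and the
initialization is near the data. We give a short, self-contained convergence
proof which rests on two lemmas about a single cyclic channel and leaves the
linear channels unrestricted. For denoising, it yields their theorem as printed.
For inpainting, with or without noise, it yields the theorem with the
initialization measured in the Euclidean norm, and with an explicit choice,
exponential in the number of missing pixels, of a constant which they leave
unspecified. A correction is necessary: with the maximum norm of the printed
statement, the theorem is false for every choice of its constants.
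\end{abstract}

\section{Introduction}\label{sec:intro}

Total variation (TV) regularization, introduced by Rudin, Osher and
Fatemi~\cite{ROF}, restores an image by minimizing a convex functional.
Convexity is lost once some channels of the image are angles, such as the hue of
a color or the direction of a flow vector. For first order TV of cyclic data,
Cremers and Strekalovskiy~\cite{CS} proposed a convex relaxation, whereas
Weinmann, Demaret and Storath~\cite{WDS} applied a cyclic proximal point
algorithm (CPPA) directly on the manifold. For convex functionals, convergence
of the CPPA is due to Bertsekas~\cite{Ber} in Euclidean spaces and to
Ba\v c\'ak~\cite{Bac} in Hadamard spaces. Neither result applies to the circle.

Second order differences of cyclic data were introduced by Bergmann, Laus,
Steidl and Weinmann~\cite{BLSW}, who analyzed the CPPA for denoising dense data
by lifting it to the real line. Bergmann and Weinmann~\cite{BW} carried this
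approach over to inpainting and to the spaces $(\mathbb S^1)^m\times\R^n$. Their
main result is \cite[Theorem~3.14]{BW}. Its proof locates the minimizers of both
the original and the lifted functional, identifies the two sets of minimizers,
and confines the iterates to a small ball around one of them. It uses six
lemmas, the convex convergence theorem, and two a priori bounds. We know of no
other proof. In particular, the convergence theory of the later
paper~\cite{BBSW} concerns Hadamard spaces.

We also draw on the theory of successive projections. Aharoni, Duchet and
Wajnryb~\cite{ADW} showed that any sequence of projections onto finitely many
hyperplanes is bounded. Meshulam~\cite{Mes} gave a simpler proof by induction on
the dimension and recorded that it extends to relaxed projections;
see~\cite{BT,RC} for recent generalizations.

\paragraph{Contributions.}
We keep the lifting of~\cite{BLSW,BW} and replace the subsequent analysis by two
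lemmas, each of which deals with one cyclic channel at a time.
(i)~On such a channel, the proximal step of a difference term is a relaxed
projection onto a hyperplane, whatever the other channels do. A single Lyapunov
function therefore keeps the channel near the data (Lemma~\ref{lem:trap}). This
is a quantitative relative of the results in~\cite{ADW,Mes} which also
accommodates the data term.
(ii)~By Farkas' lemma, every competitor can be replaced by a real-valued image
of no larger energy (Lemma~\ref{lem:unwrap}). Hence the minimizers never have to
be located or identified, and neither a priori bound is needed.
We include short proofs of the two known ingredients, namely the proximal
formulas and the convergence of the convex CPPA.

The result is Theorem~\ref{thm:main}, which gives convergence to a global
minimizer under four explicit smallness conditions. For denoising, it contains
\cite[Theorem~3.14]{BW} as printed. For an inpainting region
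$\Omega\neq\emptyset$, it contains that theorem subject to two qualifications
(Corollary~\ref{cor:BW}).
First, we take the constant $B'_\nu(\Omega)$, whose value is left open
in~\cite{BW}, to be at least $6^{\abs\Omega}\max\{1,B_\nu(\Omega)\}$. We make no
claim for smaller values. The definition of $B'_\nu(\Omega)$ in~\cite{BW} already
forces exponential growth for some regions (Proposition~\ref{prop:exp}).
Second, the cyclic channels of the initialization must lie within Euclidean
distance~$1$ of the nearest neighbor extension of the data. The statement
in~\cite{BW} asks for distance at most $\varepsilon<\pi/32$ in the maximum norm,
while its proof uses this bound in the Euclidean norm. The printed statement
cannot be proved, since it is false (Proposition~\ref{prop:counter}).

\paragraph{Outline of the paper.}
Section~\ref{sec:models} recalls the models. Section~\ref{sec:alg} describes the
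algorithm and contains the whole convergence proof. Section~\ref{sec:examples}
gives the two examples just mentioned; the convergence proof does not depend on
them.

\section{Models for combined cyclic and linear space data}\label{sec:models}

We identify $\mathbb S^1$ with $\R/2\pi\Z$. Then
$\X=(\mathbb S^1)^m\times\R^n$ is a quotient group of $\Y=\R^{m+n}$, and we write
$[y]$ for the class of $y$. On $\Y$, the symbol $\abs\cdot$ denotes the Euclidean
norm. On $\X$ and on $\mathbb S^1$, it denotes the norm of a shortest
representative, so that $\abs{x-x'}$ is the geodesic distance. The cyclic part
of $x\in\X$ is $x_{\mathbb S}$.

An image is a map from a rectangular pixel grid $\Omega_0$ to $\X$ or $\Y$, and
its $m+n$ coordinate functions are its \emph{channels}. For an image or a
channel $x$ and for $w\in\Z^{\Omega_0}$, we put
$\norm x^2=\sum_i\abs{x_i}^2$ and $\ip wx=\sum_iw_ix_i$.

The \emph{stencils} are the vectors $w\in\Z^{\Omega_0}$ with nonzero entries
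$(-1,1)$ on a horizontal, vertical or diagonal pair of neighbors, $(1,-2,1)$ on
three consecutive pixels of a row or column, or $(-1,1,1,-1)$ on a $2\times2$
block. They form a finite set $\W$ and satisfy $\norm w^2\le6$. According to its
type and direction, a stencil carries one of the nonnegative coefficients
\[
a_w\in\{\alpha_1,\ \alpha_2,\ \alpha_3/\sqrt2,\ \alpha_4/\sqrt2;\quad
\beta_1,\ \beta_2;\quad\gamma\}.
\]
We put $p=\max\{\alpha_1,\dots,\alpha_4,\beta_1,\beta_2,\gamma\}$. Given an
inpainting region $\Omega\subsetneq\Omega_0$ and data $f\colon\Omega^C\to\X$ on
its complement, the functional of~\cite{BW} is
\begin{equation}\label{eq:J}
J(x)=\frac12\sum_{i\in\Omega^C}\abs{x_i-f_i}^2+\sum_{w\in\W}a_w\abs{\ip wx}.
\end{equation}
Here the absolute cyclic differences are written in their usual closed form, as
the modulus of the ordinary difference reduced modulo $2\pi$;
see~\cite[Proposition~2.5]{BLSW}.

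In the \emph{noisy model} all images are feasible and all pixels are active.
Denoising is the case $\Omega=\emptyset$. In the \emph{noiseless model} the
feasible images are those with $x=f$ on $\Omega^C$, and only the pixels of
$\Omega$ are active. Minimization is always over feasible images. We write
$\bar w$ for the stencil $w$ with its entries at inactive pixels set to zero.

\section{The algorithm and its convergence}\label{sec:alg}

We first recall the algorithm and its behavior for convex functionals. Then we
compute its steps and turn to the convergence analysis.

\subsection{The cyclic proximal point algorithm}

A proximal step for a function $\varphi$ with step size $\lambda$ replaces $x$ by
a feasible minimizer of $\frac12\norm{\cdot-x}^2+\lambda\varphi$. Throughout, the
step sizes satisfy
\begin{equation}\label{eq:steps}
\lambda_k>0,\qquad\sum_k\lambda_k=\infty,\qquad
\norm\lambda_2^2\coloneqq\sum_k\lambda_k^2<\infty.
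\end{equation}
The CPPA starts from an extension $x^{(0)}$ of $f$ to $\Omega_0$. The cycle
leading from $x^{(k)}$ to $x^{(k+1)}$ consists of one proximal step for each
term $a_w\abs{\ip w\cdot}$, in any order, followed by one for the data term, all
with step size $\lambda_k$. In the noiseless model the last step is the
identity. By an \emph{iterate} we mean the initial image or the result of any
single step.

In~\cite{BW} the stencils are grouped into $18$ classes, and the members of a
class have disjoint supports. A proximal step for a class is thus the
composition of the steps for its members, so that \cite[Algorithm~1]{BW} is one
particular order.\footnote{The display of the data summand $J_{19}$
in~\cite{BW} omits the factor $\frac12$. We follow the model and the proximal
formula of~\cite{BW}, which both correspond to~\eqref{eq:J}.}

The following lemma and its proof are standard; cf.~\cite{Ber,Bac}.

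\begin{lemma}\label{lem:convex}
On a finite dimensional Euclidean affine space, let
$G(y)=\sum_j\varphi_j(y)+\frac12\norm{P(y-y^{(0)})}^2$ attain its minimum. Here
$P$ is an orthogonal projection, possibly zero, and the finitely many
$\varphi_j$ are convex with Lipschitz constants of sum at most $\ell$. Then the
CPPA started at $y^{(0)}$, with the quadratic term last, converges to a minimizer
of $G$. The steps of cycle $k$ have total length at most $2\ell\lambda_k$, and
for all $z$,
\begin{equation}\label{eq:fejer}
\norm{y^{(k+1)}-z}^2\le\norm{y^{(k)}-z}^2
-2\lambda_k\bigl(G(y^{(k+1)})-G(z)\bigr)+4\ell^2\lambda_k^2.
\end{equation}
\end{lemma}

\begin{proof}
A step $y\mapsto y^+$ for a convex function $\varphi$ satisfies
$y-y^+\in\lambda_k\partial\varphi(y^+)$. So the steps for the $\varphi_j$ have
total length at most $\ell\lambda_k$. The last step divides $P(y-y^{(0)})$ by
$1+\lambda_k$. By induction $\norm{P(y^{(k+1)}-y^{(0)})}\le\ell$, and hence the
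last step also has length at most $\ell\lambda_k$.

For each step, the subgradient inequality gives
$\norm{y^+-z}^2\le\norm{y-z}^2-2\lambda_k(\varphi(y^+)-\varphi(z))$. We sum over
the cycle and replace each $\varphi_j(y^+)$ by $\varphi_j(y^{(k+1)})$. This costs
at most $2\lambda_k\cdot\ell\cdot2\ell\lambda_k$ and proves~\eqref{eq:fejer}.

For every minimizer $z$, it follows that $\norm{y^{(k)}-z}$ converges and that
$\sum_k\lambda_k(G(y^{(k+1)})-G(z))<\infty$. By~\eqref{eq:steps}, a subsequence
of $(y^{(k)})$ tends to a minimizer. Taking this minimizer as $z$ shows that the
whole sequence does.
\end{proof}

\subsection{Proximal mappings}

Let $\tilde f\colon\Omega^C\to\Y$ satisfy $[\tilde f]=f$. Formula~\eqref{eq:J}
with data $\tilde f$ defines a convex functional $\tilde J$ on $\Y$-valued
images, with the corresponding notion of feasibility. Clearly,
\begin{equation}\label{eq:down}
J([y])\le\tilde J(y).
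\end{equation}
A stencil with $a_w=0$ or $\bar w=0$ produces the identity step. The other steps
are described by the next lemma. The formulas, and the idea of comparing
representatives by their length, are from~\cite{BLSW,BW}.

\begin{lemma}\label{lem:prox}
Let $\tau=\lambda a_w>0$ and $\bar w\ne0$. For $\zeta\in\Y$ put
$\xi(\zeta)=\min\{\tau/\abs\zeta,\,1/\norm{\bar w}^2\}\,\zeta$, with $\xi(0)=0$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For $\tilde J$, the step of $w$ maps $y$ to $y-\bar w\,\xi(\ip wy)$. For
$J$, it maps $[y]$ to $[y-\bar w\,\xi(\zeta)]$, where $\zeta$ is any shortest
representative of $[\ip wy]$.
\item For $\tilde J$, the data step divides $y_i-\tilde f_i$ by $1+\lambda$ for
each $i\in\Omega^C$. For $J$, it does the same to any shortest representative of
$[y_i-\tilde f_i]$.
\end{enumerate}
In particular, if the cyclic entries of $\ip wy$, respectively of all
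$y_i-\tilde f_i$, lie in $(-\pi,\pi)$, then the step for $J$ at $[y]$ is unique
and equals the class of the step for $\tilde J$ at $y$.
\end{lemma}

\begin{proof}
In (a) we minimize $\frac12\norm e^2+\tau\abs{\zeta+\ip{\bar w}e}$ over the
$\Y$-valued increments $e$ on the active pixels. For $\tilde J$ we have
$\zeta=\ip wy$, whereas for $J$ we also minimize over all representatives $\zeta$
of $[\ip wy]$. For fixed $\zeta$, the vector $\xi=\xi(\zeta)$ is a subgradient of
$\tau\abs\cdot$ at $\zeta-\norm{\bar w}^2\xi$. Hence $e=-\bar w\xi$ is the unique
minimizer. The minimal value is $\abs\zeta^2/(2\norm{\bar w}^2)$ if
$\abs\zeta\le\tau\norm{\bar w}^2$, and
$\tau\abs\zeta-\frac12\tau^2\norm{\bar w}^2$ otherwise. It increases strictly
with $\abs\zeta$, which proves~(a). Part~(b) follows in the same way, since
$\frac12\abs e^2+\frac\lambda2\abs{\zeta+e}^2$ is minimal at
$\zeta+e=\zeta/(1+\lambda)$, with value $\frac{\lambda}{2(1+\lambda)}\abs\zeta^2$.
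\end{proof}

Consider one channel $u$ of a $\Y$-valued image. By (a), the step of $w$ moves
$u$ along $\bar w$ and multiplies $\ip wu$ by a number in $[0,1]$. Thus
\begin{equation}\label{eq:step}
u^+=u-t\bar w,\qquad\abs t\le\lambda a_w,\qquad t\ip w{u^+}\ge0.
\end{equation}
The other channels influence only the value of $t$.

\subsection{Convergence analysis}

Let $E_\nu f$ be the extension of $f$ which gives each pixel the value at a
nearest pixel of $\Omega^C$. For an $\X$-valued image $x$, let $\delta_i$ be the
maximum of $\abs{(x_i-x_j)_{\mathbb S}}$ over the (at most eight) neighbors $j$
of $i$, and put $d_\infty(x)=\max_i\delta_i$ and $d_1(x)=\sum_i\delta_i$. With
\[
\eta\coloneqq\tfrac14\,6^{-\abs\Omega},
\]
we impose the following conditions throughout this subsection.
\begin{enumerate}[label=(\roman*),nosep]
\item The data are dense: $d_\infty(E_\nu f)\le\eta/2$.
\item The parameters are small: $11\,p\,d_1(E_\nu f)\le\eta^2$.
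\item The step sizes satisfy~\eqref{eq:steps} and $\lambda_k\le\frac12$.
\item Each cyclic channel of $x^{(0)}-E_\nu f$ has norm $\norm\cdot$ at most $1$.
\end{enumerate}
The linear channels are unrestricted. Since $\eta$ does not depend on
$\Omega_0$, the cyclic data may wind around the circle any number of times on a
large grid.

We lift each cyclic channel of $E_\nu f$. By (i), the shortest increments between
neighbors sum to zero around every triangle of neighbors, and hence around every
closed path in the grid. So the channel has a representative
$g\in\R^{\Omega_0}$ with exactly these increments. It satisfies
\begin{equation}\label{eq:g}
\abs{\ip wg}\le\eta\quad(w\in\W),\qquad\sum_{w\in\W}a_w\abs{\ip wg}\le\eta^2.
\end{equation}
The first bound holds because $\ip wg$ is a sum of at most two increments. For
the second, assign each stencil to its first pixel or, for $(1,-2,1)$, to its
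center. Pixel $i$ receives at most four first, two second and one mixed
difference. These contribute at most $(4+2\cdot2+3)p\delta_i$, and (ii) applies.

By (iv), $x^{(0)}$ has a representative $y^{(0)}$ whose cyclic channels have the
form $g+h$ with $h=0$ on $\Omega^C$ and $\norm h\le1$. From now on, $\tilde J$ is
formed with $\tilde f=y^{(0)}|_{\Omega^C}$, and its CPPA starts at $y^{(0)}$.

We first show that the cyclic channels stay near the data. The maximum in the
function $\Phi$ below takes the place of the induction on the dimension
in~\cite{Mes}.

\begin{lemma}\label{lem:trap}
If $g+h$ is a cyclic channel of an iterate of the CPPA for $\tilde J$, then
$\norm h^2\le\frac98$.
\end{lemma}

\begin{proof}
Let $I$ range over the sets of stencils whose restrictions to $\Omega$ are
linearly independent. The Gram determinant $\Gamma_I$ of these restrictions is a
positive integer, with $\Gamma_\emptyset=1$, and $\Gamma_I\le6^{\abs I}$ by
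Hadamard's inequality. Let $Q_I$ be the orthogonal projection of $\R^{\Omega_0}$
onto the space of vectors which vanish on $\Omega^C$ and are orthogonal to $I$.
We put
\[
c_I=\frac{36^{\abs I}\eta^2}{\Gamma_I}\in\bigl[\eta^2,\tfrac1{16}\bigr],\qquad
\Phi(h)=\max_I\bigl(\norm{Q_Ih}^2+c_I\bigr),\qquad T=\tfrac{17}{16}.
\]
Initially, $\norm h^2\le T$ and $\Phi(h)\le T$. We assume these two bounds at the
start of cycle $k$ and prove them at its end.

\emph{Stencil steps increase the norm only slightly.}
Let $h^+=h-t\bar w$ be such a step. Since $h^+$ vanishes at inactive pixels,
\eqref{eq:step} gives
\[
\norm{h^+}^2-\norm h^2\le-2t\ip w{h^+}\le2t\ip wg\le2\lambda_ka_w\abs{\ip wg}.
\]
By~\eqref{eq:g} and (iii), all iterates of the cycle before the data step
therefore satisfy
\begin{equation}\label{eq:norm}
\norm h^2\le T+2\lambda_k\eta^2\le T+\eta^2\le\tfrac98.
\end{equation}

\emph{Stencil steps preserve $\Phi\le T$.}
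Suppose that $\Phi(h)\le T<\Phi(h^+)$. Let $I$ attain the maximum at $h^+$, and
put $Q=Q_I$ and $r=\ip w{Qh^+}$. Then
$\norm{Qh^+}^2>\norm{Qh}^2\ge\norm{Qh^+}^2+2tr$, so $tr<0$, while
$t\ip w{g+h^+}\ge0$ by~\eqref{eq:step}. Moreover, $\norm{Qh^+}^2>T-c_I$
and~\eqref{eq:norm} give $\norm{h^+-Qh^+}^2<\eta^2+c_I\le2c_I$. Hence
\[
\abs r\le\abs{\ip w{g+h^+}-r}\le\abs{\ip wg}+\sqrt6\,\norm{h^+-Qh^+}
\le(1+\sqrt{12})\sqrt{c_I}<5\sqrt{c_I}.
\]
On the other hand, $r\ne0$ implies $\sigma\coloneqq\norm{Qw}^2\in(0,6]$. So
$I'=I\cup\{w\}$ also takes part in the maximum, with
$\Gamma_{I'}=\sigma\Gamma_I$ and
$\norm{Q_{I'}h^+}^2=\norm{Qh^+}^2-r^2/\sigma$. The choice of $I$ now yields the
contradiction
\[
r^2\ge\sigma(c_{I'}-c_I)=(36-\sigma)c_I\ge30c_I.
\]

\emph{The data step restores the bound on the norm.}
In both models this step divides $h$ by $1+\lambda_k$ on $\Omega^C$ and fixes $h$
on $\Omega$. So it does not change $\Phi$. Using~\eqref{eq:norm} and
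$\norm{h|_\Omega}^2\le\Phi(h)-c_\emptyset\le T-\eta^2$, we get
\[
(1+2\lambda_k)\norm{h^+}^2\le\norm h^2+2\lambda_k\norm{h|_\Omega}^2
\le(1+2\lambda_k)T.\qedhere
\]
\end{proof}

Next we show that a competitor gains nothing by wrapping around the circle. We
use Farkas' lemma with multipliers of minimal support, a classical device;
see~\cite[\S22]{Roc}. The opening comparison with $E_\nu f$ is a one-channel
version of an estimate in~\cite{BW}.

\begin{lemma}\label{lem:unwrap}
For every feasible $\X$-valued image $x$ there is a feasible $\Y$-valued image
$y$ with $\tilde J(y)\le J(x)$.
\end{lemma}

\begin{proof}
Represent each cyclic channel of $x$ by a vector $u\in\R^{\Omega_0}$ nearest to
the corresponding $g$. We may assume that
$\norm{(u-g)|_{\Omega^C}}^2\le2\eta^2$. Otherwise we replace the channel by
$[g]$, which lowers the data term by more than $\eta^2$ and, by~\eqref{eq:g},
raises the rest of $J$ by at most $\eta^2$. It now suffices to find, for each
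cyclic channel, some $u'\in\R^{\Omega_0}$ with
\begin{equation}\label{eq:system}
u'=u\ \text{ on }\Omega^C,\qquad
\ip w{u'}\le r_w\coloneqq\abs{[\ip wu]}\quad\text{for all }w\in\W\cup-\W.
\end{equation}
Indeed, let $y$ consist of these $u'$ and of the linear channels of $x$. Then no
summand of $\tilde J(y)$ exceeds the corresponding summand of $J(x)$.

Suppose that \eqref{eq:system} has no solution. By Farkas' lemma there are
$\kappa_w\ge0$ such that
\begin{equation}\label{eq:farkas}
s\coloneqq\sum_w\kappa_ww\ \text{ vanishes on }\Omega,\qquad
\ip su>\sum_w\kappa_wr_w.
\end{equation}
The vectors $\kappa\ge0$ with the first property form a pointed polyhedral cone,
so we may take $\kappa$ on an extreme ray. Then the restrictions $w|_\Omega$ with
$\kappa_w>0$ form a minimal linearly dependent family, say of
$k+1\le\abs\Omega+1$ vectors. By Cramer's rule we can scale $\kappa$ so that its
nonzero entries are moduli of $k\times k$ minors of this family (the empty minor
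being~$1$). They are integers, and Hadamard's inequality gives
$\sum_w\kappa_w\le(k+1)6^{k/2}\le6^{\abs\Omega}$.

Let $b$ equal $u$ on $\Omega^C$ and $g$ on $\Omega$. Then
$\abs{\ip wb}\le\eta+\sqrt{12}\,\eta<5\eta$ for all $w$, and so
\[
\abs{\ip su}=\abs{\ip sb}\le5\eta\,6^{\abs\Omega}<\pi.
\]
Thus $\ip su$ is the shortest representative of its class. As the $\kappa_w$ are
integers, the triangle inequality on $\mathbb S^1$ gives
$\abs{\ip su}=\abs{[\ip su]}\le\sum_w\kappa_wr_w$. This
contradicts~\eqref{eq:farkas}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{(i)--(iv)}. In both the noisy and the noiseless model, every step
of the CPPA is uniquely determined, and $x^{(k)}$ converges to a global minimizer
of $J$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trap} and~\eqref{eq:g}, each cyclic channel $g+h$ of each
iterate for $\tilde J$ satisfies $\abs{h_i}<\pi$ and
$\abs{\ip w{g+h}}\le\frac14+\sqrt{6\cdot9/8}<\pi$. By Lemma~\ref{lem:prox} and
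induction, the steps for $J$ are unique and $x^{(k)}=[y^{(k)}]$.

The functional $\tilde J$ is a continuous coercive function of the vector with
entries $y_i-\tilde f_i$ and $a_w\ip wy$. This vector ranges over an affine
subspace, so $\tilde J$ attains its minimum. By Lemma~\ref{lem:convex}, $y^{(k)}$
tends to a minimizer $y^*$ of $\tilde J$, and thus $x^{(k)}\to[y^*]$. Given a
feasible $x$, take $y$ from Lemma~\ref{lem:unwrap}. Then \eqref{eq:down} yields
$J([y^*])\le\tilde J(y^*)\le\tilde J(y)\le J(x)$.
\end{proof}

\subsection{The theorem of Bergmann and Weinmann}

In~\cite{BW} the data are measured by quantities $d^\Omega_\infty(f)$ and
$d^\Omega_1(f)$. They are defined like $d_\infty$ and $d_1$, with $i\in\Omega^C$
and with $j$ running through the pixels of $\Omega^C$ in a prescribed
neighborhood of $i$. For $\Omega=\emptyset$ they equal $d_\infty(f)$ and
$d_1(f)$. Three constants $B=B_\nu(\Omega)$, $C=C_\nu(\Omega)$ and
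$B'=B'_\nu(\Omega)\ge1$ are introduced there by requiring that
\begin{equation}\label{eq:constants}
d_\infty(E_\nu f)\le B\,d^\Omega_\infty(f),\qquad
d_1(E_\nu f)\le C\,d^\Omega_1(f),\qquad
\max_i\abs{(x^*_i-E_\nu f_i)_{\mathbb S}}\le B'd^\Omega_\infty(f)
\end{equation}
for all $f$, where $x^*$ is a minimizer of the noiseless model. No values are
given, and \eqref{eq:constants} persists when the constants are enlarged.
Further, $c\in\{18,19\}$, and $L=\max\{4,L'\}$, where $L'$ bounds the distance of
the lifted iterates from the initialization in the maximum norm. Then
\cite[Theorem~3.14]{BW} asserts convergence to a global minimizer if
\eqref{eq:steps} holds and, for some $\varepsilon>0$,
\begin{gather}
\sqrt{4\varepsilon^2+2\norm\lambda_2^2L^2c(c+1)}+2cL\sup_k\lambda_k<\frac\pi{16},
\tag{H1}\label{H1}\\
d^\Omega_\infty(f)<\min\Bigl\{\frac\pi{8B},\frac\varepsilon{4B'}\Bigr\},\qquad
20\,p\,C\,d^\Omega_1(f)\le\Bigl(\frac\varepsilon{8B'}\Bigr)^2,
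\tag{H2}\label{H2}\\
\max_i\abs{(x^{(0)}_i-E_\nu f_i)_{\mathbb S}}\le\varepsilon.
\tag{H3}\label{H3}
\end{gather}

\begin{corollary}\label{cor:BW}
Assume \eqref{eq:steps}, \eqref{H1} and \eqref{H2}. If $\Omega\ne\emptyset$, let
$B'$ be chosen with $B'\ge6^{\abs\Omega}\max\{1,B\}$ and assume \textup{(iv)},
which follows from \eqref{H3} whenever $\varepsilon^2\abs\Omega\le1$. Then, in
both models, the CPPA converges to a global minimizer of $J$.
\end{corollary}

\begin{proof}
Condition \eqref{H1} gives $\varepsilon<\frac12$ and (iii). Let
$\Omega\neq\emptyset$. The first two inequalities in~\eqref{eq:constants} and
\eqref{H2} give $d_\infty(E_\nu f)\le\varepsilon\eta$ and
$20p\,d_1(E_\nu f)\le(\varepsilon\eta/2)^2$, hence (i) and (ii). For
$\Omega=\emptyset$ the same two bounds follow from $d^\Omega_\infty=d_\infty$ and
$B'\ge1$, and (iv) holds because $x^{(0)}=f$. So Theorem~\ref{thm:main} applies.
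\end{proof}

\section{Examples}\label{sec:examples}

Both examples use the noiseless model with $\X=\mathbb S^1\times\R$. We write
images as pairs $(u,v)$ of a cyclic and a linear channel, and put
$\Delta_ix=x_{i-1}-2x_i+x_{i+1}$ along a line of pixels. The common mechanism is
that a stencil with a very large linear difference hardly acts on the cyclic
channel. The remaining second differences then work as levers which pivot on the
known pixels.

\subsection{Initialization in the maximum norm}

\begin{proposition}\label{prop:counter}
Let $0<\varepsilon<\pi/32$. There are data, parameters, step sizes and an
initialization which satisfy \eqref{eq:steps} and \eqref{H1}--\eqref{H3} for all
values of $B,B',C$, and for which the CPPA converges to an image that is not a
global minimizer.
\end{proposition}

\begin{proof}
\emph{The problem.}
Fix an integer $H\ge\max\{10^6,4\pi/\varepsilon\}$ and put $\mu=2\pi/H$. The grid
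is one line of pixels $-N-1,\dots,H+1$, of which $-N-1,-N,0,H,H+1$ are known. We
take $\beta_1=1$ and all other parameters zero, so that
$J(x)=\sum_{i=-N}^H\abs{\Delta_ix}$. Let
\[
K=\{-N,-1,H-1,H\},\qquad\psi_i=\sum_{j\in K}\max\{i-j,0\},\qquad
f=(0,R\psi)|_{\Omega^C},
\]
where $N$ and $R>0$ are chosen below. Thus $\Delta_i\psi$ is $1$ for $i\in K$ and
$0$ otherwise. Every feasible image has $\sum_i\Delta_iv=4R$, so the triangle
inequality in $\R^2$ gives
\begin{equation}\label{eq:lower}
J(u,v)^2\ge\Bigl(\sum_i\abs{\Delta_iu}\Bigr)^2+16R^2.
\end{equation}
The same holds for every lifted functional. Since $J(0,R\psi)=4R$, a global
minimizer has $\Delta_iu=0$ for all $i$, and hence $u=0$.

\emph{The initialization.}
Let $z^-_i=-(i+N)/(N-1)$ for $-N\le i\le-1$ and $z^+_i=i$ for $0\le i\le H-1$,
both extended by zero. Then $z=z^-+z^+$ spans the space of real signals which
vanish on $\Omega^C$ and are annihilated by all $\Delta_i$ with $i\notin K$.
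Choose $N$ so large that $\rho=\norm{z^+}^2/\norm{z^-}^2\le1$, and put
$u^0=(1+\rho)\mu z^-$ and $x^{(0)}=[(u^0,R\psi)]$. Then
\[
\max_i\abs{u^0_i}\le2\mu\le\varepsilon,\qquad\ip z{u^0}=\mu\norm z^2,\qquad
\norm{u^0-\mu z}^2=(1+\rho)\mu^2\norm{z^+}^2\le27H.
\]

\emph{The step sizes.}
Let $\ell=\sqrt6(N+H+1)$, and choose step sizes with \eqref{eq:steps} and
$4\ell\norm\lambda_2\le\frac14$. In the setting of Lemma~\ref{lem:convex}, let $S$
be a nonempty sublevel set of $G$ or a single minimizer. Then
$\dist(y^{(k+1)},S)^2\le\dist(y^{(k)},S)^2+4\ell^2\lambda_k^2$. This is trivial if
$y^{(k+1)}\in S$, and otherwise it follows from~\eqref{eq:fejer} for the point of
$S$ nearest to $y^{(k)}$. Consequently, every iterate $y$ after $y^{(k)}$
satisfies
\begin{equation}\label{eq:stay}
\dist(y,S)\le\dist(y^{(k)},S)+\tfrac14.
\end{equation}

\emph{A limit problem.}
On the $\R^2$-valued images $y=(u,v)$ which vanish on $\Omega^C$, consider
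\[
G(y)=\sum_{i\notin K}\abs{\Delta_iy}+\sum_{i\in K}\Delta_iv
=\sum_{i\notin K}\bigl(\abs{\Delta_iy}-\Delta_iv\bigr)\ge0.
\]
Run the CPPA for the first of these splittings from $(u^0,0)$, in the same order
as for $J$. We have $G(u^0,0)\le2\mu$ and $G(\mu z,0)=0$. By~\eqref{eq:stay},
each iterate is within $\frac14$ of some $y=(u,v)$ with $G(y)\le2\mu$ and
$\norm{y-(\mu z,0)}\le\sqrt{27H}+\frac12\le6\sqrt H$. For such $y$ and
$i\notin K$,
\[
(\Delta_iu)^2=(\abs{\Delta_iy}-\Delta_iv)(\abs{\Delta_iy}+\Delta_iv)
\le2\mu\cdot12\sqrt{6H}<1.
\]
So all iterates satisfy $\abs{\Delta_iu}<1+\sqrt6/4<\pi$ for $i\notin K$. By
Lemma~\ref{lem:convex} they tend to a zero $(u^*,v^*)$ of $G$, which means that
$\Delta_iu^*=0$ and $\Delta_iv^*\ge0$ for $i\notin K$. No step changes $\ip zu$,
and therefore $u^*=\mu z$. Fix $k_0$ such that the distance to the limit after
$k_0$ cycles is less than $\frac14$.

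We compare this iteration, shifted by $(0,R\psi)$, with the CPPA for $J$. By
Lemma~\ref{lem:prox}, the steps for $i\notin K$ agree as long as
$\abs{\Delta_iu}<\pi$, and they are continuous. For $i\in K$, the step for $J$
has $\zeta=(O(1),R+O(1))$, so $\xi(\zeta)\to(0,\lambda_k)$ as $R\to\infty$. This
limit is the step for the linear term $\Delta_iv$. By induction over the finitely
many steps of the first $k_0$ cycles,
\[
\norm{x^{(k_0)}-[(\mu z,R\psi+v^*)]}<\tfrac14\qquad\text{for all large }R.
\]

\emph{The winding persists.}
Let $y^\sharp$ be $(\mu z,R\psi+v^*)$ with the cyclic values at $H$ and $H+1$
changed from $0$ to $2\pi=\mu H$. Let $J^\sharp$ be the lifted functional with
data $y^\sharp|_{\Omega^C}$. The cyclic second differences of $y^\sharp$ vanish
outside $K$ and have modulus at most $2\mu$ on $K$. For large $R$, the linear
ones are nonnegative, have sum $4R$, and are at least $R/2$ on $K$. Hence
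$y^\sharp$ lies in $S=\{J^\sharp\le4R+16\mu^2/R\}$, and \eqref{eq:lower} gives
$\abs{\Delta_iu}<1$ on $S$ for all $i$.

Start the CPPA for $J^\sharp$ in cycle $k_0$ from the representative of
$x^{(k_0)}$ nearest to $y^\sharp$. By~\eqref{eq:stay} it stays within $\frac12$
of $S$, so that $\abs{\Delta_iu}\le1+\sqrt6/2<\pi$ throughout. By
Lemmas~\ref{lem:prox} and~\ref{lem:convex}, it represents the CPPA for $J$ and
converges. If its limit had $[u]=0$, then all $\Delta_iu$ would vanish, which is
incompatible with $u_{-N-1}=u_{-N}=0$ and $u_H=2\pi$. So $\lim_kx^{(k)}$ is not a
global minimizer.

\emph{The hypotheses.}
The cyclic data are constant. Hence \eqref{H2} holds for all $p,B,B',C$, and
\eqref{H3} was checked above. Replacing $\beta_1$ by $1/t$ and $\lambda_k$ by
$t\lambda_k$ changes neither the minimizers nor any iterate, lifted or not. The
lifted iterates are bounded by Lemma~\ref{lem:convex}, so one finite $L$ serves
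for all $t>0$. For small $t$, \eqref{H1} holds as well.
\end{proof}

\subsection{The size of the constant \texorpdfstring{$B'$}{B'}}

\begin{proposition}\label{prop:exp}
Let $\beta_1=2$, $\alpha_2=\beta_2=1$, and let all other parameters be zero. For
each $r\ge1$ there are a grid and a region with $\abs\Omega=2r$ for which the
last inequality in~\eqref{eq:constants} forces $B'\ge2^r$.
\end{proposition}

\begin{proof}
Take $\Omega_0=\{-1,\dots,3r\}\times\{-1,0,1\}$ and
$\Omega=\{(i,0):0<i<3r,\ 3\nmid i\}$. On the middle line put $z_{3k}=0$ and
$z_{3k\pm1}=\mp(-2)^k$. Then $\Delta_iz=0$ exactly if $i\not\equiv2\pmod3$. The
data on the middle line are $[(2^{-r}z,Rz)]$. At the pixels $(i,\pm1)$ they are
$(0,R(z_i+b_i^\pm))$, with numbers $b_i^\pm$ to be chosen. Thus
$d^\Omega_\infty(f)\le2^{-r}$. Up to a constant, $J$ is the following function of
the middle line $x=(u,v)$:
\[
2\sum_{i\not\equiv2}\abs{\Delta_ix}+F(u,v).
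\]
Here $F$ collects the terms $2\abs{\Delta_ix}$ with $i\equiv2$ and the three
transversal differences at each pixel of $\Omega$.

Differentiate $F(0,\cdot)$ at $Rz$ with respect to an unknown $v_i$. The terms
$2\abs{\Delta_jx}$ contribute $\pm2$ or $\pm4$. The transversal terms contribute
$\mp2$ for $(b_i^+,b_i^-)=\pm(2,-1)$ and $\mp4$ for $(b_i^+,b_i^-)=\pm(1,1)$. We
choose these pairs so that all derivatives vanish. By convexity,
$F(u,v)\ge F(0,v)\ge F(0,Rz)$.

At $v=Rz$, every difference in $F$ has a linear part of modulus at least $R$.
Hence $F([2^{-r}z],Rz)=F(0,Rz)+O(1/R)$. A minimizer, which exists since
$\alpha_2>0$, therefore has $\abs{\Delta_iu}=O(1/R)$ for $i\not\equiv2$. These
differences determine the unknown $u_i$ successively from left to right, so
$u\to[2^{-r}z]$ as $R\to\infty$. In particular $\abs{u_{3r-1}}\to1$, whereas
$E_\nu f$ has cyclic value $0$ at that pixel. Thus $1\le2^{-r}B'$.
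\end{proof}

\section*{Discussion and Future Research}

The analysis in~\cite{BLSW,BW} controls the iterates by their distance to a
minimizer. This distance involves the linear channels, on which nothing is
assumed, and it stays small only if $\norm\lambda_2$ is small.
Lemma~\ref{lem:trap} uses nothing about a stencil step except~\eqref{eq:step}.
For this reason the linear channels drop out, and \eqref{H1} is replaced by
$\lambda_k\le\frac12$.

Two questions remain. Proposition~\ref{prop:exp} is a worst case statement, and
for particular regions, such as unions of small and well separated holes, the
factor $6^{\abs\Omega}$ is presumably far too large. Also,
Proposition~\ref{prop:counter} depends on a linear channel. We do not know
whether the maximum norm in~\eqref{H3} suffices for purely cyclic data.

\end{document}
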